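# Optimal Merging for Longitudinal Networks with Asynchronous Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A longitudinal network is usually estimated by merging its temporal edges over time intervals shared by all nodes. We determine what can be achieved when each node changes at times of its own. Consider a Poisson latent space network with $n$ nodes on each side, and let $m$ be the number of edges per node-level change. Up to logarithmic factors, the minimax squared error is $1/m$. We construct a polynomial-time estimator with error $\min\{m^{-2/3},\sqrt n/m\}$, and show that neither exponent can be improved in polynomial time under the planted dense subgraph recovery and planted clique conjectures. The estimator needs no initializer, eigengap or spacing of the changes, and it applies down to polylogarithmic average degree. It also attains the minimax rate $m^{-2/3}$ over all trajectories of bounded total variation, and the minimax rate $1/m$ for jump trajectories with well-conditioned embeddings. Its main ingredient is a new merging scheme, in which finer temporal details are pooled over longer windows.

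## 1 Introduction

A longitudinal network records who interacts with whom, and when. Almost nothing is observed at any single instant, so edges must be merged over time before the network can be estimated. Zhang and Wang (2022) asked how this should be done. They modeled the log-intensity by a low-rank tensor with static node embeddings and a piecewise constant temporal factor, and showed that a data-driven partition of the time axis can improve on an equally spaced one.

In that model every change is shared by the whole network. Yet countries switch alliances, and users change interests, one at a time or in small groups. If each node changes $K$ times, the network has about $nK$ change points. A common partition must then either ignore most of them or leave very few edges in each interval. Each node should instead be merged on its own schedule. The difficulty is that a node is seen only through partners whose positions are unknown and also changing.

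Existing results on moving nodes are of two kinds. The first concerns statistical rates without a bound on running time. Pensky (2019) treats block models with switching memberships by combinatorial least squares, and Zhao et al. (2022) obtain posterior contraction rates for factor models with sparse node-level changes. Zhao et al. (2024) prove a minimax lower bound for dense discrete-time networks whose trajectories have bounded total variation. They match it by a fractional posterior and its variational optimum, assuming in addition that every step of every node is small. The second kind consists of efficient spectral methods. These smooth all nodes over a common window (Pensky and Zhang, 2019; Lin and Lei, 2024), seek network-wide change points (Wang et al., 2021), or estimate a time-invariant subspace (Modell et al., 2023; Romero et al., 2025; Corneck et al., 2026). To our knowledge, the best rate attainable in polynomial time has not been identified, either for jumps or for bounded variation.

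In this paper we identify both. Let $m$ be the number of edges per node-level change, and suppress logarithmic factors. There are three contributions. First, we give a polynomial-time estimator with the minimax error $m^{-2/3}$ on the entire total variation class, including sparse networks and arbitrarily ill-conditioned embeddings. Second, for trajectories with a bounded number of jumps the same estimator has error $\min\{m^{-2/3},\sqrt n/m\}$. Under two standard conjectures this is optimal in polynomial time, although the minimax rate is $1/m$. Third, the gap closes when the embeddings are well conditioned, in which case the estimator attains $1/m$.

Section 2 describes the model and the merging scheme, and Section 3 gives the algorithm. Section 4 states the upper and lower bounds, and Section 5 discusses their scope. The proofs are in the Appendix.

**Notations.** For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. For a projection $P$, let $P^\perp=\mathrm{Id}-P$. The map $\mathcal S_h$ is entrywise soft thresholding at $h$, and $\mathcal T_\lambda$ sets to zero all singular values not exceeding $\lambda$. Constants $c,C>0$ depend only on the model constants $(r,c_0,c_1)$ below. With $N$ as in Section 2.1, put $\omega=C_0\log N$ for a sufficiently large constant $C_0$, on which $c$ and $C$ do not depend. We write $a\lesssim b$ for $a\le C\omega^Cb$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $N^{-A}$, where $A$ can be made arbitrarily large by increasing $C_0$. We never intersect more than $N^C$ such events.

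## 2 Proposed method

### 2.1 Poisson point process with node-wise trajectories

There are $n$ out-nodes and $n$ in-nodes, observed for a time $T$ with baseline intensity $\lambda_0$. Rescale time to $[0,1)$ and put $\rho=\lambda_0T$. The edges from $i$ to $j$ form independent Poisson processes $y_{ij}$ with intensities
$$\rho f_{ij}(t),\qquad f_{ij}(t)=e^{\theta_{ij}(t)},\qquad \theta_{ij}(t)=u_i(t)^\top v_j(t).\tag{1}$$
The trajectories $u_i,v_j:[0,1)\to\mathbb R^r$ are right-continuous and have norm at most $c_0$. Thus $1/c_f\le f_{ij}\le c_f$ with $c_f=e^{c_0^2}$. In the model of Zhang and Wang (2022), $v_j$ is constant and $u_i(t)=G(t)u_i$ for a common piecewise constant matrix $G(t)$.

Fix $r\ge1$, $c_0\ge1$ and $0<c_1\le1/(8r)$, and let $n\ge3r$. For an integer $K\ge1$, define three nested classes $\mathcal J_+(K)\subset\mathcal J(K)\subset\mathcal V(K)$.

- In $\mathcal V(K)$, the total variations of the $2n$ trajectories sum to at most $2c_0nK$.
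- In $\mathcal J(K)$, the trajectories are piecewise constant, with at most $nK$ jumps in total.
- In $\mathcal J_+(K)$, moreover, all eigenvalues of $n^{-1}\sum_iu_i(t)u_i(t)^\top$ and $n^{-1}\sum_jv_j(t)v_j(t)^\top$ are at least $c_1$ for every $t$.

The changes may be distributed arbitrarily over nodes and times. Let
$$N=n^2\lambda_0T,\qquad m=\frac N{nK},\qquad \mathcal L(\widehat\Theta,\Theta)=\frac1{n^2}\int_0^1\|\widehat\Theta(t)-\Theta(t)\|_F^2\,dt .$$
The expected number of edges is of order $N$, and we assume $m\ge1$. Denote by $\mu_i$ and $\mu_j'$ the variation measures of $u_i$ and $v_j$, and by $\mu$ the sum of all of them.

As in Xu (2018), a Taylor expansion makes the intensity nearly low rank. Let $\phi(u)=(u^{\otimes k}/\sqrt{k!})_{0\le k\le D}$ with $D=\lceil C\log N\rceil$. It takes values in a space of symmetric tensors of dimension $R\le C\log^rN$. On the ball of radius $c_0$ it is bounded by $C$ and is $C$-Lipschitz, because $\|u^{\otimes k}-v^{\otimes k}\|\le kc_0^{k-1}\|u-v\|$. Let $A(t),B(t)\in\mathbb R^{n\times R}$ have rows $\phi(u_i(t))$ and $\phi(v_j(t))$. Then, for $s<t$,
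$$\|f(t)-A(t)B(t)^\top\|_\infty\le\frac1N,\qquad \|A(t)-A(s)\|_F^2+\|B(t)-B(s)\|_F^2\le C\mu((s,t]).\tag{2}$$

We assign each edge at random to one of $\lceil CR\log N\rceil$ groups. This yields independent *copies* of (1), with $\rho$ divided by their number. In the description and analysis of the estimator, $\rho$ denotes the rate of one copy, and $N$ is unchanged. A *fresh* copy is one that the current routine has not yet used. Different calls of the routines may share copies.

### 2.2 Hyperbolic merging

Let $\|g\|_\rho^2=\rho\int_0^1\|g(t)\|_F^2dt$. The *level* $L$ consists of the $L$ dyadic intervals of length $1/L$. For a dyadic interval $I$, put $\alpha=\alpha_I=\sqrt{\rho|I|}$, and let $\chi_I$ equal $1$ on its left half and $-1$ on its right half. Define the $n\times n$ matrices
$$Y_I=\frac1\alpha\int\chi_I\,dy,\qquad F_I=\mathbb EY_I=\frac\rho\alpha\int\chi_If\,dt,\qquad \bar Y_I=\frac{y(I)}{\alpha^2},\qquad \bar f_I=\mathbb E\bar Y_I .$$
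On a dyadic interval $W$ we have the Haar expansion $f=\bar f_W+\sum_{I\subseteq W}F_I\chi_I/\alpha_I$. Its terms are orthogonal, and the term indexed by $I$ has $\|\cdot\|_\rho$-norm $\|F_I\|_F$. An interval or level is *resolved* if $\alpha^2\ge1/n$.

A *window* $W$ is a run of $\ell$ consecutive intervals of one level. Let $A_0,B_0$ be the values of $A,B$ at its left end. Put $A_I=(\rho/\alpha)\int\chi_IA\,dt$, define $B_I$ likewise, and define $E_I$ by
$$F_I=A_IB_0^\top+A_0B_I^\top+E_I,\qquad I\in W.\tag{3}$$
In the first term the out-nodes are followed at the scale of $I$, while their partners are frozen over all of $W$. The second term reverses the roles. Apart from the Taylor error, $E_I$ involves only pairs in which both nodes move. If $\mu(W)\le\kappa$, its total squared size is of order $\alpha^2\kappa^2$. We will see that the leading cost of learning the first two terms is only $n\sqrt\ell$.

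Cutting level $L$ into $b$ windows therefore costs about
$$n\sqrt{Lb}+\frac{\rho n^2K^2}{Lb}.$$
This depends on the product $Lb$ alone, and is smallest on the hyperbola $Lb=K^2m^{2/3}$. So finer levels should be merged over longer windows. The index set is that of a hyperbolic cross in approximation theory (Dũng et al., 2018), applied here to the time scales of the two ends of an edge.

### 2.3 Regularized selection

The right windows depend on $\mu$, which is unknown. We therefore compute a few candidates on every possible block of time. An *assembly* $g$ is a partition of $[0,1)$ into $b(g)$ blocks, with one candidate on each. Using a copy reserved for this purpose, we select
$$\widehat g=\arg\min_g\Big\{\|g\|_\rho^2-2\sum_{i,j}\int g_{ij}\,dy_{ij}+\omega\, b(g)\Big\}.\tag{4}$$
The criterion is additive over blocks, so dynamic programming finds the minimizer exactly.

## 3 Computation

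Three routines produce the candidates. Routine A implements (3). Routine B is designed for intervals with at most $\sqrt n$ jumps, and Routine C for well-conditioned embeddings. For a dyadic interval $W$, write $\lambda_W=6\omega\sqrt n/\alpha_W$.

**Routine A.** The input is a window $W$ of $\ell$ intervals at a resolved level and a number $\kappa>0$.

- **A1.** Start from the projections $P=Q=0$ on $\mathbb R^n$ and repeat the following $\lceil4R\log N\rceil$ times. With two fresh copies, form $H_I=Q^\perp Y_IP^\perp$ and $H_I'=Q^\perp Y_I'P^\perp$. Add to the range of $P$ a unit vector maximizing $\sum_{I\in W}\langle H_Ix,H_I'x\rangle$. Add to the range of $Q$ a unit vector maximizing $\sum_{I\in W}\langle H_I^\top x,H_I'^\top x\rangle$.
- **A2.** Take a fresh copy. Cut each vector $x$ of an orthonormal basis of the range of $Q$ into pieces. The $k$th piece keeps the coordinates with $2^{-k-1}<|x_i|\le2^{-k}$, for $0\le k\le\log_2N$. For a piece $z$, let $X$ be the $\ell\times n$ matrix with rows $z^\top Y_I$, and compute
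$$\mathcal S_h(X)+\mathcal T_\lambda\big(X-\mathcal S_h(X)\big),\qquad h=\omega\{1+(\alpha^{-1}+\alpha\kappa)\|z\|_\infty\},\quad\lambda=4\omega\sqrt{\ell+n}.\tag{5}$$
The sum over pieces estimates the rows $x^\top F_I$. This gives an estimate $\widehat{QF_I}$ of $QF_I=\sum_xxx^\top F_I$. The transposed procedure gives $\widehat{F_IP}$.
- **A3.** Return $\widehat F_I=\widehat{QF_I}+Q^\perp\widehat{F_IP}$ for $I\in W$.

**Routine B.** The input is a resolved dyadic interval $W$. Let $k=\lceil\sqrt n\rceil$. Run B1 and B2 separately at each level with $\alpha^2\ge n^{-1/2}$, on the intervals $I\subseteq W$ of that level. A *line* is a row or column of one of the corresponding matrices.

- **B1.** Repeat the following $\lceil4\log N\rceil$ times. With two fresh copies, score each line by the sum of $Y_{I,ij}Y'_{I,ij}$ over its entries that lie on no marked line. Mark the $k$ rows and the $k$ columns with the highest scores.
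- **B2.** With a fresh copy, stack the $p$ marked rows of the matrices $Y_I$. Cut the result into at most $k$ blocks of at most $k$ columns, and apply $\mathcal T_\lambda$ with $\lambda=2\omega(\sqrt{p+k}+1/\alpha)$ to each block. Treat the marked columns in the same way. Let $\widehat F_I$ take the first estimate on marked rows, the second on the rest of the marked columns, and zero elsewhere.
- **B3.** Let $\widehat D=\sum_I\widehat F_I\chi_I/\alpha_I$, summed over all these levels. Return $t\mapsto\mathcal T_{\lambda_W}(\bar Y_W+\widehat D(t))$.

**Routine C.** The input is a resolved dyadic interval $W$. Let $\epsilon=\omega^{-2}$, and let $\mathbb B\subset\mathbb R^r$ be the ball of radius $c_2=c_0^2+2c_0/\sqrt{c_1}$. For a function $g$ on $W$, let $\operatorname{var}(g)$ be the time average of its squared distance from its time average. Start with anchor sets $S_1=S_2=\{1,\dots,n\}$.

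- **C1.** With a fresh copy, apply $\mathcal T_{\lambda_W}$ to the $S_1\times S_2$ submatrix of $\bar Y_W$. Clip to $[1/c_f,c_f]$, take entrywise logarithms, and let $\Theta^\circ$ be a best rank-$r$ approximation. Write $\Theta^\circ=U^\circ V^{\circ\top}$ with $V^{\circ\top}V^\circ=n\,\mathrm{Id}$. Let $\tilde u_i,\tilde v_j$ be the rows of $U^\circ,V^\circ$ projected onto $\mathbb B$.
- **C2.** With a fresh copy, compute for every out-node $i\le n$
$$\widehat g_i(t)=\frac1n\sum_{j\in S_2}\bar Y_{W,ij}\tilde v_j+\sum_{I\subseteq W\text{ resolved}}\mathcal S_{2c_2\omega}\Big(\frac1{\sqrt n}\sum_{j\in S_2}Y_{I,ij}\tilde v_j\Big)\frac{\chi_I(t)}{\sqrt n\,\alpha_I}.$$
Do the same for the in-nodes, using $S_1$ and $\tilde u_i$.
- **C3.** Remove from $S_1$ the $\lfloor\epsilon n\rfloor$ nodes with the largest $\operatorname{var}(\widehat g_i)$, and likewise for $S_2$.

Run C1–C3 $\lceil\log N\rceil$ times, and then C1–C2 once more. Let $\widehat u_i(t)$ minimize $\|n^{-1}\sum_{j\in S_2}e^{u^\top\tilde v_j}\tilde v_j-\widehat g_i(t)\|$ over $u$ in a $1/N$-net of $\mathbb B$, and define $\widehat v_j(t)$ symmetrically. Return $\exp\{\widehat u_i(t)^\top\widehat v_j(t)\}$.

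**Algorithm 1.** If $n\rho<1$, return $\widehat\Theta=0$. Otherwise proceed as follows.

1. At each resolved level, take the windows as blocks. The candidates for $(F_I)_{I\in W}$ are:
   - zero;
   - $(\mathcal S_{\omega(1+1/\alpha)}(Y_I))_{I\in W}$;
   - the output of Routine A, for each power of two $\kappa\in[1/N,2n]$;
   - $\mathcal T_{6\omega\sqrt n}(Y_I)$, if $W=\{I\}$.

   Clip their entries to $[-c_f\alpha,c_f\alpha]$, identify $(G_I)$ with $\sum_IG_I\chi_I/\alpha$, and select by (4). Let $\widehat f_1$ be the sum of the selected functions and $\mathcal T_{\lambda_{[0,1)}}(\bar Y_{[0,1)})$.
2. Take as blocks the dyadic intervals with $\alpha^2\ge1/(2n)$. The candidates are the constant $1$ and, on resolved intervals, the outputs of Routines B and C clipped to $[1/c_f,c_f]$. Select $\widehat f_2$ by (4).
3. Clip $\widehat f_1$ to $[1/c_f,c_f]$. Choose $\widehat f\in\{\widehat f_1,\widehat f_2\}$ by (4), with $b=1$ and another reserved copy. Return $\widehat\Theta=\log\widehat f$.

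There are $O(N^2)$ blocks, and all functions are step functions with $O(N)$ steps. Hence, with the usual convention of exact arithmetic and eigendecomposition, the running time is polynomial in $N$ for fixed $r$. The algorithm does not use $K$.

**Remark 1.** Several components have precedents. Removing the bias of an aggregated Gram matrix, as in A1, is the idea of Lei and Lin (2023). Step (5) is a sparse plus low-rank decomposition under a spikiness bound (Agarwal et al., 2012). Greedy removal with a logarithmic surplus, as in A1 and B1, resembles the method of Bhaskara and Kumar (2018). Haar thresholding and dyadic partition selection go back to Donoho and Johnstone (1998) and Donoho (1997).

## 4 Theory

### 4.1 A new error bound for a merged window

**Theorem 1.** *Let $W$ be a window of $\ell$ intervals at a resolved level, with $\mu(W)\le\kappa$. Then w.h.p. the output of Routine A satisfies*
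$$\sum_{I\in W}\|\widehat F_I-F_I\|_F^2\lesssim n\sqrt\ell+\ell+\alpha^2\kappa^2+\alpha\kappa\sqrt n .$$

Separate low-rank fits of the $\ell$ matrices would cost $n\ell$ in place of $n\sqrt\ell$. No singular value is bounded from below, so the spans of $A_0$ and $B_0$ need not be estimable, and Routine A does not try to recover them. It finds a few directions that capture most of the signal.

**Proposition 1.** *Let the trajectories be piecewise constant, and let $W$ be a resolved dyadic interval. Suppose that one of the following holds:*

*(a) the interior of $W$ contains at most $\sqrt n$ jumps;*

*(b) the interior of $W$ contains at most $n/\omega^2$ jumps, and the eigenvalue condition of $\mathcal J_+$ holds.*

*Then w.h.p. some candidate $g$ on $W$ in step 2 of Algorithm 1 satisfies $\rho\int_W\|g-f\|_F^2\,dt\lesssim n$.*

### 4.2 Error analysis for the proposed estimator

**Theorem 2 (Upper bounds).** *The output of Algorithm 1 satisfies*
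$$\sup_{\mathcal V(K)}\mathbb E\mathcal L\lesssim m^{-2/3},\qquad\sup_{\mathcal J(K)}\mathbb E\mathcal L\lesssim\min\Big\{m^{-2/3},\frac{\sqrt n}m\Big\},\qquad\sup_{\mathcal J_+(K)}\mathbb E\mathcal L\lesssim\frac1m .$$

The estimator also takes advantage of changes that are simultaneous.

**Corollary 1.** *Let $N\ge n$ and let the trajectories be piecewise constant. Suppose there are $K_0-1$ times at which any number of nodes may jump, and $J$ further jumps in total. Then $\mathbb E\mathcal L\lesssim(nK_0+\sqrt nJ)/N$.*

For $J=0$ and fixed $K_0$ and $\lambda_0$, this is $1/(nT)$ up to logarithmic factors. The corresponding bounds of Zhang and Wang (2022) are $1/(nT)+1/T^2$ for $T\gg n^{2/3}$, and $1/(n\sqrt T)$ for smaller $T$.

**Remark 2.** A common partition is costly even in $\mathcal J_+(K)$. Let $e_{(i)}$ be the standard basis vector of $\mathbb R^r$ whose index is congruent to $i$ modulo $r$. Put $v_j=e_{(j)}$, and let $u_i$ alternate between $e_{(i)}$ and $e_{(i)}/2$ at the times $(i+kn)/(nK)$, $k\ge0$.

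Take any partition into $L$ intervals with $K\le L\le nK/8$, and let $h=1/(4L)$. At least $nKh/2$ nodes differ between times $t$ and $t+h$. These two times lie in the same interval for a set of $t$ of measure at least $3/4$. By the triangle inequality, every function that is constant on the intervals has loss at least $cK/L$. Adding the usual variance $nL/N$ of $L$ separate low-rank fits gives a best tradeoff of $\min\{m^{-1/2},n/m\}$. All rates in Theorem 2 for jump trajectories are polynomially smaller.

### 4.3 Statistical and computational lower bounds

**Theorem 3 (Minimax rates).** *The minimax risk over $\mathcal V(K)$ is at least $cm^{-2/3}$. The minimax risks over $\mathcal J_+(K)$ and $\mathcal J(K)$ lie between $c/m$ and $C\omega/m$.*

The first statement is the Poisson counterpart of Theorem 1 of Zhao et al. (2024). It follows that Algorithm 1 is minimax on $\mathcal V(K)$ and $\mathcal J_+(K)$ up to logarithmic factors. We now show that the remaining gap on $\mathcal J(K)$ is computational.

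Let $k=\lceil n^\beta\rceil$ and $q=n^{-a}/2$. Choose a uniform $k$-subset $S$ of $2n$ vertices. Join each pair independently, with probability $2q$ inside $S$ and $q$ otherwise. Let $\mathrm H(\beta,a)$ be the statement that no randomized polynomial-time algorithm outputs $S$ with probability tending to one.

- The *planted clique conjecture*, in its search form, asserts $\mathrm H(\beta,0)$ for $0<\beta<1/2$.
- The *planted dense subgraph recovery conjecture* (Chen and Xu, 2016; Brennan et al., 2018, Conjecture 2.2) asserts in particular $\mathrm H(\beta,a)$ for $1/2<\beta<1$ and $2\beta-a<1$. Schramm and Wein (2022) prove its analogue for low-degree polynomials.

An estimator is polynomial-time if $\widehat\Theta(t)$ can be computed from the edges and $t$ in randomized polynomial time.

**Theorem 4 (Computational lower bound).** *Fix $\zeta>0$ and $\zeta'\ge0$, and let $m=n^\zeta$ and $K=\lceil n^{\zeta'}\rceil$. Assume the planted clique conjecture if $\zeta\ge3/2$, and the planted dense subgraph recovery conjecture if $\zeta<3/2$. Then, for every $\varepsilon>0$, no polynomial-time estimator satisfies*
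$$\sup_{\mathcal J(K)}\mathbb E\mathcal L=O\Big(n^{-\varepsilon}\min\Big\{m^{-2/3},\frac{\sqrt n}m\Big\}\Big).$$

The hard networks have rank one and consist of small coalitions that form and dissolve one after another. Table 1 collects the results.

| Class | Regime | Minimax rate | Best polynomial-time rate | Assumption for the lower bound |
|---|---|---|---|---|
| $\mathcal V(K)$ | all $m$ | $m^{-2/3}$ | $m^{-2/3}$ | none |
| $\mathcal J(K)$ | $m<n^{3/2}$ | $1/m$ | $m^{-2/3}$ | dense subgraph recovery |
| $\mathcal J(K)$ | $m\ge n^{3/2}$ | $1/m$ | $\sqrt n/m$ | planted clique |
| $\mathcal J_+(K)$ | all $m$ | $1/m$ | $1/m$ | none |

*Table 1: Rates in terms of $m=n\lambda_0T/K$, with logarithmic factors suppressed. The two conditional lower bounds match in the exponent.*

## 5 Discussion

When nodes change asynchronously, no single time resolution is right for the whole network. It is better to resolve one end of an edge finely and the other coarsely, keeping the product of the two resolutions fixed. This is statistically optimal under bounded variation. For $m<n^{3/2}$, and under the stated conjecture, knowing that the trajectories move only by jumps gives an efficient method no polynomial gain in the worst case.

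The results have limits. The logarithmic factors have exponents that grow with $r$. The algorithm is designed for analysis, and we have not tested it numerically. With far fewer than $n$ jumps in total, Corollary 1 applies, but we have not determined the optimal polynomial-time rate in every regime. It also remains open whether the conjecture used for $m<n^{3/2}$ can be replaced by the planted clique conjecture.

## Appendix

### A Auxiliary lemmas

Write $Z_I=Y_I-F_I$. The next lemma is always applied conditionally on the copies used earlier.

**Lemma 1.** *Let $\mathbf Z$ be a matrix made of distinct entries of the matrices $Z_I$ at one level, or of $\alpha_W(\bar Y_W-\bar f_W)$ with $\alpha=\alpha_W$. Let $x$ be a fixed array. Let $M_1$ and $M_2$ be fixed matrices with $p_1\le N^2$ rows and $p_2\le N^2$ columns, respectively. Then w.h.p.*
$$\|M_1\mathbf ZM_2\|\le\omega\|M_1\|\|M_2\|\big(\sqrt{p_1+p_2}+1/\alpha\big),\qquad|\langle x,\mathbf Z\rangle|\le\omega\big(\|x\|_2+\|x\|_\infty/\alpha\big).$$
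*In particular, $\|Z_I\|\le3\omega\sqrt n$ and $\|\bar Y_W-\bar f_W\|\le\lambda_W/2$ for resolved $I$ and $W$.*

*Proof.* The entries of $\mathbf Z$ are independent and have variance at most $c_f$. Each is $1/\alpha$ times a centered Poisson variable or a difference of two independent ones. Approximate the Poisson variables by binomials. Then $M_1\mathbf ZM_2$ is a limit in law of sums of independent centered matrices $X_k$ with $\|X_k\|\le b_0=\|M_1\|\|M_2\|/\alpha$. Both $\sum\mathbb EX_kX_k^\top$ and $\sum\mathbb EX_k^\top X_k$ have norm at most $\sigma^2=c_f(p_1+p_2)\|M_1\|^2\|M_2\|^2$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) states that
$$\Pr\Big(\Big\|\sum X_k\Big\|\ge s\Big)\le(p_1+p_2)\exp\{-s^2/(2\sigma^2+2b_0s/3)\}.$$
This gives the first bound. The scalar inequality, with $b_0=\|x\|_\infty/\alpha$ and $\sigma^2=c_f\|x\|_2^2$, gives the second. ∎

**Lemma 2.** *(a) If $\|Z\|\le\lambda/2$, then for all matrices $M$ and $M_0$,*
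$$\|\mathcal T_\lambda(M+Z)-M\|_F^2\le C\{\|M-M_0\|_F^2+\lambda^2\operatorname{rank}M_0\}.$$
*(b) If $\|z\|_\infty\le h$, then for all arrays $a$ and $e$,*
$$\|\mathcal S_h(a+e+z)-a\|_2^2\le2\|e\|_2^2+2\sum_k\min\{a_k^2,4h^2\}\le2\|e\|_2^2+4h\|a\|_1 .$$

*Proof.* (a) We follow Bunea et al. (2011). The matrix $\widehat M=\mathcal T_\lambda(M+Z)$ minimizes $\|M+Z-X\|_F^2+\lambda^2\operatorname{rank}X$. Let $\Delta=\widehat M-M_0$, and let $\widehat s,s$ be the ranks of $\widehat M,M_0$. Then
$$\begin{aligned}\|\Delta\|_F^2+\lambda^2\widehat s&\le2\langle M-M_0+Z,\Delta\rangle+\lambda^2s\\&\le\big(2\|M-M_0\|_F+\lambda\sqrt{s+\widehat s}\,\big)\|\Delta\|_F+\lambda^2s .\end{aligned}$$
Hence $\|\Delta\|_F^2\le8\|M-M_0\|_F^2+4\lambda^2s$.

(b) The map $\mathcal S_h$ is 1-Lipschitz, and $|\mathcal S_h(a_k+z_k)-a_k|\le\min\{|a_k|,2h\}$. ∎

**Lemma 3.** *Consider a fixed finite family of functions $g$ with entries bounded by $c_f$, all in a closed linear space $\mathcal H$. Suppose they have integer sizes $b(g)\ge1$, and at most $N^{Cb}$ of them have size $b$. Let $f_{\mathcal H}$ be the projection of $f$ onto $\mathcal H$. Then w.h.p. the minimizer in (4) satisfies*
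$$\|\widehat g-f_{\mathcal H}\|_\rho^2\le\min_g\{3\|g-f_{\mathcal H}\|_\rho^2+2\omega b(g)\}.$$

*Proof.* Let $\nu(g)=\sum_{i,j}\int g_{ij}(dy_{ij}-\rho f_{ij}dt)$. Up to an additive constant, the criterion equals $\|g-f_{\mathcal H}\|_\rho^2-2\nu(g)+\omega b(g)$. Let $g^*$ attain the minimum in the statement. Bernstein's inequality and a union bound give, w.h.p. for all $g$,
$$2\nu(g-g^*)\le\tfrac14\|g-g^*\|_\rho^2+\omega b(g)\le\tfrac12\|g-f_{\mathcal H}\|_\rho^2+\tfrac12\|g^*-f_{\mathcal H}\|_\rho^2+\omega b(g).$$
Comparing the criterion at $\widehat g$ and $g^*$ finishes the proof. ∎

### B Proof of Theorem 1

All sums over $I$ run over $W$.

*Step 1: the decomposition.* Since $\int\chi_I=0$, the $i$th row of $A_I$ has norm at most $C\alpha\mu_i(I)$, and similarly for $B_I$. Therefore
$$\sum_{I,i}\|(A_I)_i\|+\sum_{I,j}\|(B_I)_j\|\le C\alpha\kappa.\tag{6}$$
The matrix $E_I$ is the Haar coefficient of $g+(f-AB^\top)$, where $g=(A-A_0)(B-B_0)^\top$. For $s,t\in I$, (2) gives
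$$\|g(t)-g(s)\|_F\le\|A(t)-A(s)\|_F\|B(t)-B_0\|_F+\|A(s)-A_0\|_F\|B(t)-B(s)\|_F\le C\sqrt{\mu(I)\kappa}.$$
Also $\|f-AB^\top\|_\rho\le1$. Hence
$$\mathcal E_0:=\sum_I\|E_I\|_F^2\le C(\alpha^2\kappa^2+1).\tag{7}$$

*Step 2: analysis of A1.* Fix a round, and put $G_I=Q^\perp F_IP^\perp$ and $\mathcal E=\sum_I\|G_I\|_F^2$. Let $\Gamma=\sum_IG_I^\top G_I$ and $\Gamma'=\sum_IG_IG_I^\top$. Let $\Pi_1$ and $\Pi_2$ project onto the column spaces of $Q^\perp A_0$ and $P^\perp B_0$. Both have rank at most $R$, and (3) gives $\|\Pi_1^\perp G_I\Pi_2^\perp\|_F\le\|E_I\|_F$. Consequently
$$\mathcal E\le\sum_I\big(\|\Pi_1G_I\|_F^2+\|G_I\Pi_2\|_F^2\big)+\mathcal E_0\le2R\max\{\|\Gamma\|,\|\Gamma'\|\}+\mathcal E_0.\tag{8}$$

Stack the matrices $G_I$, $Q^\perp Z_IP^\perp$ and $Q^\perp Z_I'P^\perp$ into $n\ell\times n$ matrices $\mathbf G$, $\mathbf N$ and $\mathbf N'$. The first form maximized in A1 is
$$q(x)=x^\top\Gamma x+\langle\mathbf Gx,(\mathbf N+\mathbf N')x\rangle+x^\top\mathbf N^\top\mathbf N'x .$$
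Let the columns of $O$, at most $n$ in number, be an orthonormal basis of the range of $\mathbf G$. Since $1/\alpha\le\sqrt n$, Lemma 1 gives w.h.p.
$$\|O^\top\mathbf N\|,\ \|O^\top\mathbf N'\|\le3\omega\sqrt n,\qquad\|\mathbf N\|\le3\omega\sqrt{n\ell},\qquad\|\mathbf N^\top\mathbf N'\|\le3\omega\sqrt n\,\|\mathbf N\| .$$
The last bound is obtained conditionally on $\mathbf N$. It follows that, for all unit vectors $x$,
$$|q(x)-x^\top\Gamma x|\le\tfrac13x^\top\Gamma x+\tau,\qquad\tau=36\omega^2n\sqrt\ell .$$
So the maximizer satisfies $x^\top\Gamma x\ge\|\Gamma\|/2-3\tau/2$. Adding it to the range of $P$ lowers $\mathcal E$ by at least $x^\top\Gamma x$. The same holds for $Q$ and $\Gamma'$, and enlarging both ranges lowers $\mathcal E$ at least as much as enlarging either one. By (8), the new value satisfies
$$\mathcal E_{\rm new}-\mathcal E_0-6R\tau\le\Big(1-\frac1{4R}\Big)(\mathcal E-\mathcal E_0-6R\tau).$$
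Initially $\mathcal E\le CN$. Hence, at the end of A1,
$$\sum_I\|Q^\perp F_IP^\perp\|_F^2\le\mathcal E_0+6R\tau+C\lesssim n\sqrt\ell+\alpha^2\kappa^2,\tag{9}$$
and the ranks of $P$ and $Q$ are $\lesssim1$.

*Step 3: analysis of A2.* Fix a piece $z$. Its nonzero entries are within a factor two of each other in modulus, so
$$\|z\|_1\|z\|_\infty\le2\|z\|_2^2\le2,\qquad\|z\|_1\le\sqrt n.\tag{10}$$
Write $X=M_1+M_2+M_3+\Xi$, where the four matrices have rows $z^\top A_IB_0^\top$, $z^\top A_0B_I^\top$, $z^\top E_I$ and $z^\top Z_I$. By (6) and (7),
$$\operatorname{rank}M_1\le R,\qquad\|M_1\|_\infty\le C\alpha\kappa\|z\|_\infty,\qquad\|M_2\|_1\le C\alpha\kappa\|z\|_1,\qquad\|M_3\|_F^2\le\mathcal E_0 .$$
By Lemma 1, w.h.p. $\|M_1+\Xi\|_\infty\le h$ and $\|\Xi\|\le\lambda/2$. Lemma 2(b) and (10) give
$$\|\mathcal S_h(X)-M_2\|_F^2\le2\mathcal E_0+4h\|M_2\|_1\lesssim1+\alpha^2\kappa^2+\alpha\kappa\sqrt n+\kappa ,$$
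and $\kappa\le\alpha\kappa\sqrt n$ at a resolved level. Now apply Lemma 2(a) with $M=M_1+M_2+M_3-\mathcal S_h(X)$, $M_0=M_1$ and $Z=\Xi$. It shows that (5) estimates the matrix with rows $z^\top F_I$ with squared error
$$\lesssim n+\ell+\alpha^2\kappa^2+\alpha\kappa\sqrt n.\tag{11}$$

The coordinates of $x$ that belong to no piece have modulus at most $1/N$. Omitting them costs at most $CN\cdot n/N^2\le C$. The numbers of pieces and of basis vectors are $\lesssim1$. So (11) also bounds $\sum_I\|\widehat{QF_I}-QF_I\|_F^2$ and, by symmetry, $\sum_I\|\widehat{F_IP}-F_IP\|_F^2$. The theorem follows from (9) and the identity $F_I=QF_I+Q^\perp F_IP+Q^\perp F_IP^\perp$. ∎

### C Proof of Proposition 1

Clipping cannot increase the error, so we ignore it.

**Case (a).** Fix a level with $\alpha^2\ge n^{-1/2}$. An entry $F_{I,ij}$ vanishes unless $u_i$ or $v_j$ jumps inside $I$. So all nonzero entries at this level are covered by $k$ rows and $k$ columns.

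In a round of B1, let $\mathcal E$ be the sum of $F_{I,ij}^2$ over entries on no marked line. For a given line, let $F,Z,Z'$ be the vectors of its entries that lie on no marked line, and put $e=\|F\|_2^2$. Its score is $\widehat e=e+\langle F,Z+Z'\rangle+\langle Z,Z'\rangle$. Since $\|F\|_\infty\le c_f\alpha$, Lemma 1 gives w.h.p.
$$|\langle F,Z+Z'\rangle|\le2\omega(\sqrt e+c_f),\qquad|\langle Z,Z'\rangle|\le\omega(\|Z\|_2+\|Z\|_\infty/\alpha)\lesssim\sqrt n+\alpha^{-2}.$$
Thus $|\widehat e-e|\le e/3+\tau$ for all lines, with $\tau\lesssim\sqrt n$.

Either the $k$ covering rows or the $k$ covering columns carry at least $\mathcal E/2$. Suppose the rows do. Then the $k$ highest row scores sum to at least $\mathcal E/3-k\tau$, so the rows marked in this round carry at least $\mathcal E/4-3k\tau/2$. Hence $\mathcal E_{\rm new}\le3\mathcal E/4+3k\tau/2$. At the end of B1 we have $\mathcal E\le C+6k\tau\lesssim n$.

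Next consider B2. If $v_j$ is constant on $W$, then $F_{I,ij}=(A_I)_i^\top\phi(v_j)$ up to the Taylor error, whose total squared size is at most $1$. Up to that error, the mean of a block has rank at most $R$ plus the number of its columns that jump inside $W$. These ranks sum to at most $k(R+1)$. Moreover $p\lesssim\sqrt n$ and $\alpha^{-2}\le\sqrt n$, so $\lambda^2\lesssim\sqrt n$. By Lemmas 1 and 2(a), the squared error on the marked rows is $\lesssim n$. The same holds for the marked columns.

At a level with $\alpha^2<n^{-1/2}$, there are at most $kn$ nonzero entries, each at most $c_f\alpha$ in modulus. These levels contribute a geometric series with sum at most $Cn$. With $D=f-\bar f_W$, we conclude that $\rho\int_W\|\widehat D-D\|_F^2\,dt\lesssim n$.

Finally,
$$\bar Y_W+\widehat D(t)=\{f(t)+\widehat D(t)-D(t)\}+(\bar Y_W-\bar f_W).$$
Apply Lemma 2(a) with $M_0=A(t)B(t)^\top$. The squared distance of the output from $f(t)$ is at most $C\{\|\widehat D(t)-D(t)\|_F^2+n^2/N^2+R\lambda_W^2\}$. Since $\rho|W|\lambda_W^2=36\omega^2n$, integration over $W$ proves the claim.

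**Case (b).** Let $d=n\rho|W|$. If $R\omega^2/d>\epsilon$, the constant candidate has error at most $Cnd\lesssim n$. So assume $R\omega^2/d\le\epsilon$. Bars denote time averages over $W$. In any round, put
$$s=\frac1n\sum_{i\in S_1}\operatorname{var}(u_i)+\frac1n\sum_{j\in S_2}\operatorname{var}(v_j),\qquad\eta=s+\frac{R\omega^2}d .$$
At most $\lfloor\epsilon n\rfloor$ nodes move, so $\eta\le C\epsilon$. At most $n/\omega$ nodes are ever removed from each side. Let $\bar U$ and $\bar V$ have rows $\bar u_i$, $i\in S_1$, and $\bar v_j$, $j\in S_2$. For large $C_0$, their smallest singular values are therefore at least $\sqrt{c_1n/2}$.

*Step C1.* We have $|\bar f_{W,ij}-e^{\bar u_i^\top\bar v_j}|^2\le C\{\operatorname{var}(u_i)+\operatorname{var}(v_j)\}$. The matrix $(e^{\bar u_i^\top\bar v_j})$ is entrywise within $1/N$ of a matrix of rank at most $R$. By Lemma 2(a) and the Lipschitz property of the logarithm, $\|\Theta^\circ-\bar U\bar V^\top\|_F^2\le Cn^2\eta$.

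Let $H=\bar V^\top V^\circ/n$, so that $\|H\|\le c_0$. The identities
$$U^\circ-\bar UH=(\Theta^\circ-\bar U\bar V^\top)V^\circ/n,\qquad\bar U(\bar V-V^\circ H^\top)^\top=(\bar U\bar V^\top-\Theta^\circ)(\mathrm{Id}-V^\circ V^{\circ\top}/n)$$
show that $\|U^\circ-\bar UH\|_F^2+\|\bar V-V^\circ H^\top\|_F^2\le Cn\eta$. As $\eta$ is small, this also gives $\|H^{-1}\|\le2/\sqrt{c_1}$. The trajectories $u_i'=H^\top u_i$ and $v_j'=H^{-1}v_j$ thus lie in $\mathbb B$ and generate the same $\Theta$. They satisfy
$$\sum_{i\in S_1}\|\tilde u_i-\bar u_i'\|^2+\sum_{j\in S_2}\|\tilde v_j-\bar v_j'\|^2\le Cn\eta.\tag{12}$$

*Step C2.* Define $\Psi(u)=n^{-1}\sum_{j\in S_2}e^{u^\top\bar v_j'}\tilde v_j$ on $\mathbb B$. By (12), its Jacobian is within $C\sqrt\eta$ of $n^{-1}\sum_{j\in S_2}e^{u^\top\bar v_j'}\bar v_j'\bar v_j'^\top$, whose eigenvalues lie in $[c,C]$. Integrating along segments gives
$$c\|u-u'\|\le\|\Psi(u)-\Psi(u')\|\le C\|u-u'\|\qquad\text{on }\mathbb B.\tag{13}$$
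Let $g_i(t)=n^{-1}\sum_{j\in S_2}f_{ij}(t)\tilde v_j$. Only moving nodes $j$ contribute to $g_i(t)-\Psi(u_i'(t))$. By the Cauchy–Schwarz inequality,
$$\|g_i(t)-\Psi(u_i'(t))\|^2\le\frac{C\epsilon}n\sum_{j\in S_2}\|v_j(t)-\bar v_j\|^2.\tag{14}$$

The functions $\chi_I/(\sqrt n\alpha_I)$ and the constant $d^{-1/2}$ are orthonormal for the measure $n\rho\,dt$ on $W$. By Lemma 1, the empirical coefficients in C2 are w.h.p. within $2c_2\omega$ of those of $g_i$ in every coordinate. If $u_i$ has $k_i$ jumps inside $W$, then $\Psi(u_i')$ has at most $k_i$ nonzero coefficients per level. Its coefficients at unresolved levels have total squared size at most $Ck_i$.

Let $e_i^2$ be the time average of $\|\widehat g_i-\Psi(u_i')\|^2$. Apply Lemma 2(b), with $a$ the coefficients of $\Psi(u_i')$ and $e$ those of $g_i-\Psi(u_i')$. Using (14) and $\sum_ik_i\le n$, we obtain
$$\frac1n\sum_{i=1}^ne_i^2\le C\epsilon s+\frac{C\omega^3}d.\tag{15}$$

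*Step C3.* Let $\sigma_i^2=\operatorname{var}(\Psi(u_i'))$ and $\widehat\sigma_i^2=\operatorname{var}(\widehat g_i)$, so that $|\widehat\sigma_i-\sigma_i|\le e_i$. The number of nodes removed from $S_1$ is at least the number of moving nodes. Hence the moving nodes $i$ that remain can be matched to distinct static nodes $i'$ that are removed. For such a pair,
$$\sigma_i\le\widehat\sigma_i+e_i\le\widehat\sigma_{i'}+e_i\le e_{i'}+e_i .$$
By (13), $\operatorname{var}(u_i)\le C\sigma_i^2$. Combining this with (15) and its analogue for in-nodes gives
$$s_{\rm new}\le C\epsilon s+C\omega^3/d\le s/3+C\omega^3/d .$$
After $\lceil\log N\rceil$ rounds, therefore, $\eta\lesssim1/d$.

In the last round, the map inverted by the routine is uniformly within $C\sqrt\eta$ of $\Psi$, by (12). So (13) yields
$$\|\widehat u_i(t)-u_i'(t)\|\le C\{\|\widehat g_i(t)-\Psi(u_i'(t))\|+\sqrt\eta+1/N\}.$$
The analogous bound holds for $\widehat v_j(t)-v_j'(t)$, with the same $H$. By (15), the mean squared error of the output per entry is $\lesssim1/d$. Multiplying by $n^2\rho|W|=nd$ proves the claim. ∎

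### D Proofs of Theorem 2 and Corollary 1

In this section $m$ stands for $n\rho/K$, with $\rho$ the rate of one copy. This changes $m$ by a factor $\lesssim1$. Since the loss is bounded, we may assume $m\ge1$ in the theorem and $n\rho\ge1$ in the corollary. For the same reason, bounds that hold w.h.p. imply bounds in expectation.

Lemma 3 applies to every selection step, because there are at most $N^C$ pairs of a block and a candidate. For step 3 it gives w.h.p.
$$\mathcal L(\widehat\Theta,\Theta)\lesssim N^{-1}\big(1+\min\{\|\widehat f_1-f\|_\rho^2,\|\widehat f_2-f\|_\rho^2\}\big).\tag{16}$$

**The class $\mathcal V(K)$.** Put $L_0=Km^{1/3}$. By (16), it suffices to prove $\|\widehat f_1-f\|_\rho^2\lesssim nL_0$.

We first bound the error of the candidate $\mathcal T_{6\omega\sqrt n}(Y_I)$ on a resolved interval $I$. Cut $I$ into at most $s$ subintervals whose interiors have $\mu$-mass at most $\mu(I)/s$. On one of them, let $A_*,B_*$ be the values of $A,B$ at the left end, and write
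$$AB^\top=AB_*^\top+A_*(B-B_*)^\top+(A-A_*)(B-B_*)^\top .$$
The integral of the first two terms against $\chi_I$ over this subinterval has rank at most $2R$. By (2), the third term has Frobenius norm at most $C\mu(I)/s$. So $F_I$ is within $C\alpha\mu(I)/s+1$ of a matrix of rank at most $2Rs$. Lemma 2(a), optimized over the integer $s\ge1$, bounds the squared error by $\lesssim n+\{n\alpha\mu(I)\}^{2/3}$. By Hölder's inequality, the total squared error over any $b$ intervals of one level is
$$\lesssim nb+n^{2/3}\rho^{1/3}(nK)^{2/3}=nb+nL_0.\tag{17}$$
The same argument, with $\chi_I$ replaced by $1$, shows that the constant term of $\widehat f_1$ contributes $\lesssim nL_0$.

At level $L$ we have $\alpha^2=mK/(nL)$. Since $|F_{I,ij}|\le C\alpha\min\{1,\mu_i(I)+\mu_j'(I)\}$, the sums over this level satisfy
$$\sum_I\|F_I\|_1\le C\alpha n^2K,\qquad\sum_I\|F_I\|_F^2\le C\alpha^2n^2K=CnK^2m/L.\tag{18}$$
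Unresolved levels have $L>mK$, so together they contribute at most $CnK$. There are $O(\log N)$ resolved levels. By Lemma 3, with $\mathcal H$ spanned by the Haar functions of one level, it is enough to exhibit at each of them an assembly whose squared error and number of blocks are $\lesssim nL_0$. We distinguish four cases.

(i) *$L\le L_0$.* Use single intervals and (17).

(ii) *$L>Km^{2/3}$.* Use the zero candidate on one window and (18).

(iii) *$nL_0<L\le Km^{2/3}$.* Here $\max\{1,\alpha\}\le m^{1/3}/n$. Use soft thresholding on one window. By Lemma 1, Lemma 2(b) and (18), its squared error is $\lesssim(\alpha+1)n^2K\le2nL_0$.

(iv) *$L_0<L\le\min\{nL_0,Km^{2/3}\}$.* Put $b=L_0^2/L\in[K,L_0)$, and let $\kappa$ be the power of two in $[nK/b,2nK/b)$. It lies in $[1/N,2n]$. Scan the level from left to right, and start a new window whenever adding the next interval would give $\mu$-mass above $\kappa$. Two consecutive windows have total mass above $\kappa$, so there are at most $Cb$ windows.

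A window of mass above $\kappa$ is a single interval, and these windows contribute $\lesssim nL_0$ by (17). On the others use Routine A. By Theorem 1 and the Cauchy–Schwarz inequality, they contribute
$$\lesssim n\sqrt{bL}+L+b\alpha^2\kappa^2+b\alpha\kappa\sqrt n\le nL_0+nL_0+\frac{4nmK^3}{L_0^2}+2nK\sqrt{\frac{mK}{L_0}}=8nL_0 .$$
This proves the first bound of the theorem.

**The class $\mathcal J(K)$ and Corollary 1.** Starting from $[0,1)$, halve every interval that is resolved and has more than $\sqrt n$ jumps in its interior. In the setting of the corollary, at most $K_0-1+J/\sqrt n$ intervals are halved at each level. The final partition therefore has $\lesssim K_0+J/\sqrt n$ blocks.

On a resolved block, Proposition 1(a) supplies a candidate with squared error $\lesssim n$. On an unresolved block $W$, the constant candidate has squared error at most $Cn^2\rho|W|\le Cn$. Lemma 3 gives $\|\widehat f_2-f\|_\rho^2\lesssim nK_0+\sqrt nJ$, and (16) proves the corollary. Taking $K_0=1$ and $J\le nK$ gives the bound $\sqrt n/m$. The bound $m^{-2/3}$ holds because $\mathcal J(K)\subset\mathcal V(K)$.

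**The class $\mathcal J_+(K)$.** Use the threshold $n/\omega^2$ in place of $\sqrt n$, and Proposition 1(b). There are now $\lesssim K$ blocks, so $\|\widehat f_2-f\|_\rho^2\lesssim nK$. The claim follows from (16). ∎

### E Proof of Theorem 3

From here on $\rho=\lambda_0T$ and $m=N/(nK)$. With $e_{(i)}$ as in Remark 2, put $v_j=e_{(j)}$. On the $l$th of $L$ equal intervals, put $u_i=(1-\delta\sigma_{il})e_{(i)}$, where $\sigma_{il}\in\{0,1\}$ and $\delta\le1/2$. The eigenvalue condition holds because $c_1\le1/(8r)$.

Flipping one bit changes between $n/(2r)$ and $n$ entries of $\Theta$ by $\delta$ for a time $1/L$, and different bits act on disjoint sets. The Kullback–Leibler divergence caused by one flip is at most $Cn\rho\delta^2/L=CmK\delta^2/L$. When this is bounded, every test of a uniformly random bit errs with probability at least $c$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives risk at least $c\delta^2$. For $\mathcal J_+(K)$, take $L=K$ and $\delta=m^{-1/2}/2$. For $\mathcal V(K)$, take $L=\lceil Km^{1/3}\rceil$ and $\delta=m^{-1/3}/2$, so that the total variation is at most $nL\delta\le nK$.

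For the upper bound, consider the members of $\mathcal J(K)$ with jump times on a grid of mesh $1/\lceil N\rceil$ and values in a $1/N$-net of the ball of radius $c_0$. There are at most $N^{CnK}$ of them. Rounding a jump time alters one row or column for a time at most $1/N$. So one of their intensities $g$ satisfies $\|g-f\|_\rho^2\le CnK$. Lemma 3 with $b(g)=nK$ gives risk at most $C\omega nK/N=C\omega/m$. ∎

### F Proof of Theorem 4

Let $\psi=\min\{m^{-2/3},\sqrt n/m\}$, and suppose a polynomial-time estimator has risk $O(n^{-\varepsilon}\psi)$. Fix $0<\xi<\min\{\varepsilon/2,\zeta/3,1/2\}$ and set
$$(\beta,a)=\begin{cases}(1-\zeta/3,\ 1-2\zeta/3+\xi),&\zeta<3/2,\\(1/2-\xi,\ 0),&\zeta\ge3/2.\end{cases}$$
In both cases the assumed conjecture gives $\mathrm H(\beta,a)$. Moreover $kq$ grows as a positive power of $n$, and
$$\min\{k^2/n^2,\ kq/m\}\ge cn^{-2\xi}\psi.\tag{19}$$
We use the estimator to recover $S$. Call the first $n$ vertices out-nodes and the others in-nodes, and keep only the edges between the two groups. Let $S^1$ and $S^2$ be the two parts of $S$. Each has size $k/2+o_P(k)$. Let $X$ be the indicator matrix of $S^1\times S^2$, and put $\delta=1/\log n$.

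*Step 1: from edges to counts.* We use the device of Hajek et al. (2015). Let $P_0$ and $P_1$ be the Poisson laws with means $q$ and $qe^\delta$, and define
$$Q_0=2P_0-P_1,\qquad Q_1=P_0+\frac{1-q}q(P_1-P_0).$$
Then $(1-q)Q_0+qQ_1=P_0$ and $(1-2q)Q_0+2qQ_1=P_1$. For large $n$ we have $1-q\le P_1(x)/P_0(x)\le e^{\delta x}$. So $Q_1$ is a probability law, and the negative mass of $Q_0$ is at most $P_1\{x>(\log2)\log n\}$. This is smaller than any power of $1/n$.

Replace each edge by a draw from $Q_1$, and each non-edge by a draw from the normalized positive part of $Q_0$. Up to $o(1)$ in total variation, given $S$ we obtain independent Poisson counts with means $qe^{\delta X_{ij}}$. We argue under this exact law. Thin the counts into two independent arrays with half these means, and keep the second array in reserve.

*Step 2: building the network.* Let $h=q/(2\rho)$ and $b=\lfloor\min\{1/h,\ nK/(2k)\}\rfloor$. Since $1/h=2mK/(nq)$, we have $b\to\infty$ in both cases. Take $b$ disjoint time intervals of length $h$ and choose one uniformly at random. On it, place the counts of the first array at independent uniform times. On each of the other intervals, simulate data of the same kind from an independent uniform $k$-subset. On the rest of $[0,1)$, simulate edges with $\Theta=0$.

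The result is a sample from (1). A node has position $\sqrt\delta\,e_1$ while it belongs to the current subset, and position $0$ otherwise. There are at most $2kb\le nK$ jumps, so the parameter lies in $\mathcal J(K)$. The index of the chosen interval is independent of the parameter and the sample.

*Step 3: approximate recovery.* Let $\widehat X=\widehat\Theta(t)/\delta$, with $t$ uniform in the chosen interval. The independence just noted gives
$$\frac{\mathbb E\|\widehat X-X\|_F^2}{k^2}\le\frac{\mathbb E\mathcal L}{\delta^2bhk^2/n^2}\le\frac{C\,\mathbb E\mathcal L}{\delta^2\min\{k^2/n^2,\ kq/m\}}=o(1),$$
by (19) and $2\xi<\varepsilon$. Rounding $\widehat X$ to $\{0,1\}$ thus leaves $o_P(k^2)$ wrong entries. Let $\widehat S^2$ be the set of columns with at least $k/4$ ones. With probability tending to one, every misclassified column contains at least $k/5$ wrong entries. Hence $|\widehat S^2\triangle S^2|=o_P(k)$.

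*Step 4: exact recovery.* For each out-node $i$, sum its reserve counts over $\widehat S^2$. Given $S$ and $\widehat S^2$, this sum is Poisson. Its mean is $M=q|\widehat S^2|/2$ if $i\notin S^1$. With probability tending to one, its mean is at least $(1+\delta/2)M$ for all $i\in S^1$, and $\delta^2M$ exceeds a positive power of $n$. By the Chernoff and union bounds, thresholding at $(1+\delta/4)M$ recovers $S^1$ with probability tending to one. The set $S^2$ is recovered symmetrically. Since $N$ is polynomial in $n$, the whole procedure runs in polynomial time, contradicting $\mathrm H(\beta,a)$. ∎
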